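# Deferring Spans of a Sequence: A Sharp Trade-off Between Handoffs and Expert Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial deferral lets a predictor hand parts of a sequence to an expert. Rejectors have been proposed for two extremes, single tokens and one final suffix. We determine the best cost–quality trade-off between these extremes. The predictor and the expert are autoregressive samplers of length-$L$ sequences. The rejector may depend on both distributions, and may erase drafted spans for the expert to rewrite. Let $m$ and $B$ bound the expected numbers of handoffs and expert tokens, and let $D$ be a teacher-forced divergence that counts disagreements when both models are deterministic. For every pair of models and every small $\eta$, we give a rejector that reproduces the expert's output distribution exactly, using at most about $D/\eta$ handoffs and $D/\eta+\eta L$ expert tokens. This is optimal, constant included: when $D\to\infty$ and $\sqrt{LD}\ll B\ll L$, the worst-case shortfall from the expert on a $[0,1]$-valued sequence metric is $(1-\sqrt{mB/(LD)})_++o(1)$. For every pair with next-token ratios $1\pm o(B/L)$ and nearly constant per-token KL divergence, the same curve holds with half the sequence-level KL divergence in place of $D$. A convex teacher-forced surrogate bounds the deployed error and cost of a learned version of the rejector.

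## 1 Introduction

A system that pairs a cheap model with a costly expert must decide how to divide the work. Learning to Defer (L2D) assigns this decision to a rejector (Cortes et al., 2016; Madras et al., 2018; Mozannar and Sontag, 2020). Classical rejectors send an entire prediction to the expert, which is wasteful when a long output is wrong in only a few places.

Rayan and Tewari (2025) proposed two forms of partial deferral: *token-level* deferral of individual tokens, and *one-time* deferral of a suffix. Their theory shows that rejectors of each form can be learned. Their evidence that finer deferral improves the cost–quality trade-off is experimental, and they ask what happens at intermediate granularities, where contiguous spans are rejected.

Granularity matters because an expert has two costs. One grows with the amount written. The other is paid at each interruption, when a person must read the context or a remote model must be called. Token-level deferral economizes on the first cost and one-time deferral on the second. We ask how much of one must be spent to save the other, when quality is an arbitrary function of the finished sequence.

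The answer is a product law. When $D$ is large and $\sqrt{LD}\ll B\ll L$, matching the expert in the worst case takes

$$\text{handoffs}\times\text{expert tokens}\;\approx\;\text{length}\times\text{divergence}.$$

Throughout, budgets hold in expectation and the rejector's own computation is not charged. Our contributions are as follows.

- We construct a span rejector that reproduces the expert's distribution exactly, for every pair of autoregressive models on a finite vocabulary (Theorem 3.1). A convex teacher-forced surrogate controls its deployed behavior when its score is learned (Proposition 3.2).
- We show that exact reproduction takes $\Theta(1+D(L-B)/B)$ handoffs in the worst case, whenever $D\ge1$ and $5\sqrt{LD}\le B\le L$ (Theorem 4.1).
- We determine the minimax deferral curve, with its constant, when $D\to\infty$ and $\sqrt{LD}\ll B\ll L$ (Theorem 4.2). The lower bound covers rejectors that know the metric, look arbitrarily far ahead and need not preserve the distribution.
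- We determine the curve for each pair in a class of close, homogeneous models, and show that the same rejector attains it (Theorem 4.3).

## 2 Background

### 2.1 Partial Deferral

Let $\mathcal V$ be a finite vocabulary and let outputs lie in $\mathcal V^L$. We fix the input and omit it from the notation. Given a prefix $s$, the predictor samples its next token from $p(\cdot\mid s)$ and the expert from $q(\cdot\mid s)$. Write $P$ and $Q$ for the laws of their complete outputs. A *metric* is any function $R:\mathcal V^L\to[0,1]$, with larger values preferred.

**Definition 2.1 (Span rejector).** Starting from the empty text, a span rejector repeatedly chooses one of two moves, using all past observations and private randomness.

- *Draft.* The predictor appends one token.
- *Hand off.* The rejector erases a suffix, possibly empty. The expert then appends fresh samples until the rejector stops it. The expert must write at least one token and must rewrite every erased position.

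The text never exceeds length $L$, and the process ends with an output $Y\in\mathcal V^L$. Let $M$ count the handoffs and $N$ the tokens written by the expert. The rejector has *budget* $(m,B)$ if $\mathbb EM\le m$ and $\mathbb EN\le B$. It is *lossless* if $Y\sim Q$.

Each position is drafted at most once. Whole and one-time deferral have $M\le1$, and token-level deferral has $M=N$. Like a Bayes rejector in classical L2D, a span rejector may depend on the task $(p,q,R)$. The expert only continues the text from its own distribution.

### 2.2 The Deferral Divergence

For nonnegative vectors, let $\mathrm{KL}(u\|v)=\sum_a\big(u_a\log(u_a/v_a)-u_a+v_a\big)$. At a prefix $s$, define

$$c(s)=\min_{a:\,q(a\mid s)>0}\frac{p(a\mid s)}{q(a\mid s)},\qquad \sigma(s)=1-c(s).$$

Thus $cq$ is the largest multiple of $q$ that fits under $p$, and $\sigma$ is the separation distance (Aldous and Diaconis, 1987).

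**Definition 2.2 (Deferral divergence).** Let $d(s)=\mathrm{KL}\big(c(s)q(\cdot\mid s)\,\|\,p(\cdot\mid s)\big)$. The deferral divergence of the pair is $D=\mathbb E_Q\sum_{j=1}^L d(Y_{<j})$.

We have $d=1$ when $c=0$. Otherwise $d=c\,\mathrm{KL}(q\|p)+1-c+c\log c$. Since $\mathrm{KL}(q\|p)\le-\log c$ and $1-c+c\log c=\sum_{i\ge2}\sigma^i/(i(i-1))$,

$$\sigma^2/2\le d\le\min\{\sigma,\ \mathrm{KL}(q\|p)+\sigma^2\}.\tag{1}$$

In particular $D\le L$ always. For deterministic models, $D$ is the number of disagreements along the expert's output. If all nonzero expert probabilities are at least $\gamma$, then the minimizing token alone gives $\mathrm{KL}(q\|p)\ge\gamma\sigma^2/2$, so $D\le(1+2/\gamma)\,\mathrm{KL}(Q\|P)$.

## 3 Span-level partial deferral

Our rejector tracks the probability $z$ that the current draft will survive. It tolerates a slightly unlikely token because later tokens may compensate for it. Before the last position, it considers a handoff only when $z$ would fall below a floor $1-\eta$.

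The rejector is specified by $\eta\in[0,1)$ and a *score* $\alpha(a\mid s)\in[0,1]$. Write $\bar\alpha(s)=\sum_ap(a\mid s)\alpha(a\mid s)$. The *Bayes score* is $\alpha^*=cq/p$, taken to be $0$ where $p=0$. It satisfies $\alpha^*p=cq$.

The rejector $r_{\alpha,\eta}$ works in episodes, each starting with $z=1$. At position $j$, with current text $s_{j-1}$, it acts as follows.

1. Draft $a_j$, and set
$$u_j=\min\{z_{j-1},\bar\alpha(s_{j-1})\},\qquad w_j=u_j\,\frac{\alpha(a_j\mid s_{j-1})}{\bar\alpha(s_{j-1})},$$
with $w_j=0$ if $\bar\alpha(s_{j-1})=0$.
2. Set $z_j=\max\{w_j,1-\eta\}$ if $j<L$, and $z_L=1$. With probability $w_j/z_j$, go to the next position, or finish if $j=L$. Otherwise go to step 3.
3. For $i=j,j-1,\dots$, erase token $i$ and then stop erasing with probability $(z_{i-1}-u_i)/(1-u_i)$, where $0/0=1$. The expert rewrites exactly the erased positions. Reset $z_j=1$ and begin a new episode if $j<L$.

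Erasure never passes the start of an episode, since the stopping probability there is one.

**Theorem 3.1.** *Fix any $p,q,\alpha$ and $\eta\in(0,1)$. Let $Q_\alpha$ be the output law of $r_{\alpha,\eta}$, and let $D_\alpha=\mathbb E_{Q_\alpha}\sum_j\mathrm{KL}(\alpha p\|p)(Y_{<j})$. Then*

$$\mathrm{KL}(Q\|Q_\alpha)\le\frac1{1-\eta}\,\mathbb E_Q\sum_j\mathrm{KL}(\bar\alpha q\|\alpha p)(Y_{<j}),$$

$$\mathbb EM\le\frac{D_\alpha+\eta^2/2}{\eta(1-\eta)},\qquad \mathbb EN\le\mathbb EM+\eta L.$$

*In particular, $r_{\alpha^*,\eta}$ is lossless and $D_{\alpha^*}=D$. The token-level rejector $r_{\alpha^*,0}$ is also lossless, with $\mathbb EN\le\sqrt{2LD}$.*

The handoff bound does not involve $L$. It comes from the potential $(1-\eta)/z+\log z$, which charges each handoff against the divergence. The token bound holds because a token that passes step 2 is later erased with probability at most $\eta$. The proof is in Appendix A.2.

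### 3.1 Surrogate Loss

The Bayes score involves $q$, so a deployed system would use a learned score. Consider the risk

$$\mathcal R(\alpha)=\mathbb E_Q\sum_{j=1}^L\Big[L\cdot\mathrm{KL}(\bar\alpha q\|\alpha p)+\mathrm{KL}(\alpha p\|p)\Big](Y_{<j}).$$

It is evaluated on the expert's own outputs. The first divergence has the unbiased estimate $\bar\alpha\log\frac{\bar\alpha\,q(Y_j)}{\alpha(Y_j)p(Y_j)}$, which needs only the probability that the expert gave to its own token. The second does not involve the expert's next-token distribution.

**Proposition 3.2.** *The risk $\mathcal R$ is convex in $\alpha$, and $\mathcal R(\alpha^*)=D$. For every $\alpha$ and $\eta\in(0,1)$,*

$$\mathrm{KL}(Q\|Q_\alpha)\le\frac{\mathcal R(\alpha)}{(1-\eta)L},\qquad D_\alpha\le\frac{2\mathcal R(\alpha)}{1-\eta}.$$

With Theorem 3.1, this bounds the error, the handoffs and the expert tokens on the rejector's own rollouts. The same score serves every $\eta$. The proof is in Appendix A.3.

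## 4 The price of coarse deferral

We now compare this rejector with all span rejectors.

### 4.1 Lossless Deferral

Let $m^*(L,D,B)$ be the infimum of those $m$ for which every pair with divergence at most $D$ has a lossless rejector with budget $(m,B)$.

**Theorem 4.1.** *Let $1\le D\le L$. If $B<\sqrt{LD}$, then $m^*=\infty$. If $5\sqrt{LD}\le B\le L$, then*

$$\max\Big\{1,\ \frac{D(L-B)}{8B}\Big\}\le m^*(L,D,B)\le1+\frac{12D(L-B)}{B}.$$

So order $\sqrt{LD}$ expert tokens are necessary and sufficient when handoffs are free. At the other extreme, a lossless rejector with one handoff saves only an $O(1/D)$ fraction of the tokens in the worst case.

The proof, in Appendix B.1, uses predictors that under-produce a rare token. These can have arbitrarily small KL divergence, so $\mathrm{KL}(Q\|P)$ cannot replace $D$ in the upper bound.

### 4.2 The Minimax Deferral Curve

A rejector that knows the metric and accepts some loss could conceivably do much better. Define the *shortfall*

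$$\Delta(p,q;m,B)=\sup_R\Big(\mathbb E_QR-\sup_{\text{budget }(m,B)}\mathbb E\,R(Y)\Big),$$

where the inner supremum is over span rejectors. In the remaining results, all parameters depend on $L$ and $L\to\infty$. We write $a\ll b$ for $a/b\to0$.

**Theorem 4.2 (Minimax curve).** *Suppose that $D\to\infty$, $\sqrt{LD}\ll B\ll L$ and $mB/(LD)\to\theta^2$, with $0\le\theta<\infty$. Then*

$$\sup_{(p,q)\text{ with divergence}\,\le D}\Delta(p,q;m,B)\ \longrightarrow\ (1-\theta)_+.$$

*The upper bound is attained by mixing $r_{\alpha^*,\eta}$ with the predictor, without using $R$. If $\theta>1$, a lossless rejector meets the budget for large $L$. The lower bound holds with three tokens, a $\{0,1\}$-valued metric and $\mathrm{KL}(Q\|P)\le D$.*

Deferring whole sequences at random closes a fraction $B/L=o(1)$ of the quality gap. With the same number of expert tokens, span deferral closes a fraction $\min\{1,\theta\}-o(1)$ of it, on all metrics at once.

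For the lower bound we build a score that is a martingale under the expert and drifts downward under the predictor. A rejector gains by erasing a stretch where the score fell. The task inserts forced tokens after each new large fall, so that erasing $\ell$ tokens recovers at most $b+\ell$, for a chosen $b$. The total drift is about $2\sqrt{bLD}$, and taking $b=B/m$ gives the curve. Appendices B.2 and B.3 contain the proof.

### 4.3 Homogeneous Models

The product law also holds pair by pair. Let $K=\mathrm{KL}(Q\|P)$. Call a sequence of pairs *$\delta$-homogeneous* if, uniformly over prefixes, $p$ and $q$ have the same support, $|p/q-1|\le\delta$ on it, and $\mathrm{KL}(q\|p)=(1+o(1))K/L$. A fair coin and a slightly biased one are an example, but independence is not required.

**Theorem 4.3 (Homogeneous curve).** *Take any $\delta$-homogeneous pairs with $K\to\infty$ and $\delta\ll B/L\ll1$. If $2mB/(LK)\to\theta^2$ with $0\le\theta<\infty$, then*

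$$\Delta(p,q;m,B)\longrightarrow(1-\theta)_+.$$

*The upper bound is again attained by mixing $r_{\alpha^*,\eta}$ with the predictor. If only rejectors that never erase a token are allowed, the shortfall tends to $1$ for every $m$.*

The factor two arises because $1-z$ now averages $\eta/2$, whereas the worst case holds it near $\eta$. The last claim applies to any token-level rejector that decides from the prefix alone. For these sampled predictors, seeing the draft is essential. The proof is in Appendix B.4.

## 5 Related Works

*Partial deferral and cascades.* Our setting extends that of Rayan and Tewari (2025), who prove consistency and generalization bounds for the two extreme granularities. Narasimhan et al. (2024) derive token-level cascade rules, Kim et al. (2023) use confidence-based fallback and rollback, and Goel et al. (2026) study a single handoff in imitation learning. To our knowledge, no earlier work determines the sequence-level trade-off between handoffs and expert tokens.

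*Speculative decoding* (Leviathan et al., 2023; Chen et al., 2023) is lossless, but it replaces a rejected token with a sample from a residual distribution. An expert that only continues the text does not supply such samples. Yin et al. (2024) show that token-by-token verification makes $\mathbb E_Q\sum_j\mathrm{TV}(p,q)(Y_{<j})$ rejections, and that this is optimal in that class. Pan (2026) bounds the speed-up from draft trees through KL divergence.

*Block verification* (Sun et al., 2025) is the closest technique. It tracks the probability that a drafted prefix is kept, using a capped product of likelihood ratios, and is optimal per iteration. Our variable $z$ and our backward pass adapt that idea. We apply the cap before drafting, which removes the need for residual samples, and add a floor, which limits how much is erased.

*Reward-guided speculative decoding* (Liao et al., 2025) replaces rejected steps with fresh expert samples. Its one-step mixture is our case $\eta=0$, and its guarantees concern the reward of a single step.

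*Monte Carlo methods and controlled processes.* Step 2 is the rejection-control step of Liu et al. (1998). Lichtenstein et al. (1989) and Etesami et al. (2020) show that about $\sqrt L$ adaptive interventions can steer a process of length $L$, which parallels the token-level end of our trade-off.

## 6 Discussion

In the regimes of Theorems 4.2 and 4.3, the attainable quality depends on the two budgets only through their product. Halving the number of handoffs doubles the number of tokens the expert must write.

These are statements about the best possible rejector. We give no sample complexity bound for learning its score, and we do not show that a good score is cheaper to evaluate than the expert. A particular metric may also be much easier than the worst one. The exact constant remains open when $B$ is of order $\sqrt{LD}$ or of order $L$. So do the trade-offs for several experts, and for experts that can fill an interior gap while keeping the later text.

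## A Proofs for Section 3

### A.1 A forward description of the rejector

Write $\hat q=\alpha p/\bar\alpha$ when $\bar\alpha>0$, and $h_j=1-u_j/z_{j-1}$. Within an episode, $u_j$ and $z_j$ are functions of the drafted text.

**Lemma A.1.** *Fix the text at the start of an episode.*

*(i) Given that the episode has drafted $s_j$ and passed step 2 at position $j$, it keeps all of $s_j$ with probability $z_j$.*

*(ii) The text kept by the episode has the law of the following chain. At $s_{j-1}$, stop with probability $h_j$. Otherwise append a token drawn from $\hat q$ and update $z$ by the formulas in steps 1 and 2. The chain stops before completing the sequence exactly when the episode hands off.*

*Proof.* We prove (i) by backward induction. It holds at $j=L$. Suppose it holds at $j$. Once $a_j$ is drafted, it is kept with probability $(w_j/z_j)z_j=w_j$. Averaging over $a_j\sim p$ gives $u_j$. If token $j$ is erased, the erasure stops there with probability $(z_{j-1}-u_j)/(1-u_j)$. Hence $s_{j-1}$ is kept with probability $u_j+(z_{j-1}-u_j)=z_{j-1}$.

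For (ii), let $A(s_j)$ be the probability of drafting $s_j$ and passing step 2 at $j$. Then $A(s_j)=A(s_{j-1})p(a_j)w_j/z_j$. By (i), the kept text begins with $s_j$ with probability

$$A(s_j)z_j=A(s_{j-1})\,u_j\,\hat q(a_j)=A(s_{j-1})z_{j-1}\cdot(1-h_j)\,\hat q(a_j).$$

This is the recursion for the chain. ∎

Since the expert's samples are fresh, the pair $(Y,M)$ has the same law as in the following *forward process*. Run the chain. When it stops, draw the last position of the handoff from its conditional law given the kept text. Let the expert write through that position, and restart the chain.

Call position $j$ *open* if the chain is running when $j$ is reached. Given the past of the forward process, $Y_j$ has law $(1-h_j)\hat q+h_jq$ at an open position and law $q$ elsewhere. Moreover $\mathbb EM=\mathbb E\sum_{j\text{ open}}h_j$.

### A.2 Proof of Theorem 3.1

*Output law.* At an open position, $1-h_j\le\bar\alpha/(1-\eta)$. So the law of $Y_j$ given $Y_{<j}$ alone is $\lambda\hat q+(1-\lambda)q$ for some $\lambda\in[0,1]$ with $\lambda\le\bar\alpha/(1-\eta)$. By convexity,

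$$\mathrm{KL}\big(q\,\|\,\lambda\hat q+(1-\lambda)q\big)\le\lambda\,\mathrm{KL}(q\|\hat q)\le\frac{\mathrm{KL}(\bar\alpha q\|\alpha p)}{1-\eta}.$$

The chain rule gives the first claim. For $\alpha^*$ the right side vanishes.

*Expert tokens.* In the actual run, each position is drafted exactly once and $N$ counts the erased tokens. A token that fails step 2 is erased, and there are $M$ such tokens. By Lemma A.1(i), a token that passes is erased with probability $1-z_j$. Taking $z_j$ after any reset, we get

$$\mathbb EN=\mathbb EM+\sum_{j=1}^L\mathbb E(1-z_j)\le\mathbb EM+\eta L.\tag{2}$$

*Handoffs.* We work in the forward process with the potential

$$\psi(z)=\frac{1-\eta}z+\log z,$$

which is minimized over $z>0$ at $1-\eta$. Let the state be $z$ while the chain runs and $1$ during a handoff. For this calculation only, use the update $\max\{w_L,1-\eta\}$ at the last position too.

Consider an open position with state $z$ and next state $z'$. Put $\hat d=\mathrm{KL}(\alpha p\|p)$ and

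$$e=\mathbb E\psi(z')-\psi(z)+\eta h.$$

We claim that $e\le\hat d/(1-\eta)$. If $\bar\alpha=0$, then $h=\hat d=1$ and $e\le1-\log z\le1/z$, as required.

Otherwise let $\kappa=\mathrm{KL}(\hat q\|p)$, so that $\hat d=\bar\alpha\kappa+1-\bar\alpha+\bar\alpha\log\bar\alpha$. Under $\hat q$, the variable $w=u\hat q/p$ satisfies $\mathbb E[1/w]\le1/u$ and $\mathbb E\log w=\log u+\kappa$. Raising $w$ to $1-\eta$ can only lower $\psi$. Therefore

$$\mathbb E\psi(z')\le h(1-\eta)+(1-h)\Big(\frac{1-\eta}u+\log u+\kappa\Big).$$

Since $(1-h)/u=1/z$, this gives

$$e\le h-\log z+(1-h)(\log u+\kappa).\tag{3}$$

If $z\le\bar\alpha$, the right side is $\kappa\le\hat d/\bar\alpha\le\hat d/(1-\eta)$. If $z>\bar\alpha$, it equals $1-\log z-(1-\hat d)/z$. This is at most $\hat d/z$, because $-\log z\le1/z-1$. The claim follows.

The potential does not change at positions that are not open. Summing over positions gives

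$$\eta\,\mathbb EM\le\frac{D_\alpha}{1-\eta}+\psi(1)-\psi(1-\eta).$$

Finally, $\psi(1)-\psi(1-\eta)=-\eta-\log(1-\eta)\le\eta^2/(2(1-\eta))$.

*The case $\eta=0$.* Here $z\equiv1$, every span has length one, and $h=\sigma$ for the Bayes score. The output law is $Q$ as above. By (1) and Cauchy–Schwarz, $\mathbb EN=\mathbb E_Q\sum_j\sigma(Y_{<j})\le\sqrt{2LD}$. ∎

We record a refinement for Appendix B.4. Take $\alpha=\alpha^*$ and suppose $\sigma\le\delta\le1/2$ everywhere. When $h>0$ we have $u=(1-h)z$, $h\le\delta$ and $-\log z\le2\delta$. The right side of (3) is then

$$h+(1-h)\log(1-h)-h\log z+(1-h)\kappa\ \le\ h^2+2\delta h+\kappa\ \le\ 3\delta h+\kappa.$$

When $h=0$ it is $\kappa$. Summing as before gives

$$(\eta-3\delta)\,\mathbb EM\le\mathrm{KL}(Q\|P)+\frac{\eta^2}{2(1-\eta)}.\tag{4}$$

### A.3 Proof of Proposition 3.2

The divergence $\mathrm{KL}$ is jointly convex on nonnegative vectors, and $\bar\alpha q$ and $\alpha p$ are linear in $\alpha$. So $\mathcal R$ is convex. The identity $\alpha^*p=cq$ gives $\mathcal R(\alpha^*)=D$, and the first inequality follows from Theorem 3.1.

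Write $\mathcal R=L\mathcal E_1+\mathcal E_2$ for the two terms of the risk. The sum $\sum_j\mathrm{KL}(\alpha p\|p)$ lies in $[0,L]$. Also $Q_\alpha\le2Q+2(\sqrt{Q_\alpha}-\sqrt Q)^2$ pointwise, and $\sum_y(\sqrt{Q_\alpha}-\sqrt Q)^2\le\mathrm{KL}(Q\|Q_\alpha)$. Hence

$$D_\alpha\le2\mathcal E_2+\frac{2L\mathcal E_1}{1-\eta}\le\frac{2\mathcal R(\alpha)}{1-\eta}.\qquad∎$$

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Put $\beta=B/L$.

*Upper bound.* If $\beta\le1/2$, use $r_{\alpha^*,\beta/2}$. Theorem 3.1 gives $\mathbb EM\le3D/\beta$. It also gives $\mathbb EN\le3D/\beta+B/2$, which is at most $B$ when $\beta^2L\ge6D$.

If $\beta>1/2$, note that $L\ge25D$, so the rejector just described meets the budget $(6D,L/2)$. Use it with probability $2(1-\beta)$, and otherwise defer the whole sequence. This is lossless with budget $(1+12D(1-\beta),B)$. Both cases give the stated bound.

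*Lower bound.* Fix $\sigma\in(0,1]$ and an integer $1\le n\le L$. Call the positions $\lceil iL/n\rceil$, $1\le i\le n$, *special*. Both models write $0$ at every other position. At a special position the expert writes $1$ with probability $\varepsilon$ and the predictor with probability $(1-\sigma)\varepsilon$. Otherwise they write $0$.

If $\sigma<1$, then as $\varepsilon\to0$ we have $\mathrm{KL}(q\|p)\to0$ and $d\to\sigma+(1-\sigma)\log(1-\sigma)<\sigma^2$. If $\sigma=1$, then $d=1$. So for small $\varepsilon$ the divergence is at most $n\sigma^2$.

Let $N_j$ count the times the expert writes at a special position $j$. That position is drafted at most once, so a lossless rejector satisfies

$$\varepsilon=\Pr(Y_j=1)\le(1-\sigma)\varepsilon+\varepsilon\,\mathbb EN_j.$$

Thus $\mathbb EN_j\ge\sigma$. Taking $n=L$ and $\sigma=\sqrt{D/L}$ gives $B\ge\sqrt{LD}$, which proves the first claim.

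A span of length $\ell$ contains at most $1+\ell n/L$ special positions. Hence $n\sigma\le m+n\beta$. Take $\sigma=\min\{2\beta,1\}$ and $n=\lfloor D/\sigma^2\rfloor$, so that $D/(2\sigma^2)\le n\le L$. This gives $m\ge D/(8\beta)$ if $\beta\le1/2$, and $m\ge D(1-\beta)/2$ otherwise. Both are at least $D(1-\beta)/(8\beta)$.

Finally, deterministic models with one disagreement force $m\ge1$. ∎

### B.2 A test that limits every rejector

Here prefixes range over those the two models can produce together. Let $T$ be a real function of prefixes with $T(\emptyset)=0$. Let $\mu(s)\ge0$ and $F(y)=\sum_j\mu(y_{<j})$.

**Lemma B.1.** *Suppose that positive numbers $b,v,\varepsilon,\Theta$ satisfy the following conditions.*

- *(T1) If $s$ is a prefix of $s'$, then $T(s)-T(s')\le b+|s'|-|s|$.*
- *(T2) The increment $T(sa)-T(s)$ has mean $0$ under $q$ and mean $-\mu(s)$ under $p$. Its variance under each is at most $v\mu(s)$.*
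- *(T3) If the expert starts at any prefix and writes $\ell$ tokens, where $\ell$ is a stopping time, then the expected sum of $\mu$ over these steps is at most $\varepsilon(b+\mathbb E\ell)$.*
- *(T4) $\varepsilon\to0$, $v/\Theta\to0$ and $Q(F\ge\Theta)\to1$.*

*Then there is a $\{0,1\}$-valued metric with $\mathbb E_QR\to1$ such that, uniformly over rejectors with budget $(m,B)$,*

$$\mathbb E\,R(Y)\le o(1)+(1+o(1))\frac{bm+B}\Theta.$$

*For rejectors that never erase, the numerator can be replaced by $B\max_s\mu(s)$.*

*Proof.* We use the inequality of Dubins and Savage (1965). If $W_t$ is a martingale with $W_0=0$, and $V_t$ is the sum of the conditional variances of its first $t$ increments, then for $a,\lambda>0$,

$$\Pr(\exists t:\ W_t\ge a+\lambda V_t)\le\frac1{1+a\lambda}.$$

Put $\omega=(v/\Theta)^{1/3}$ and $R=\mathbf 1\{F\ge\Theta,\ T\ge-\omega F\}$.

Consider all tokens generated during a run, including those later erased. Let $G$ be the sum of $\mu$ over their prefixes, and let $G_e$ be the part due to expert tokens. Let $W$ be the sum of their increments of $T$, each centered at its conditional mean. Apply the inequality with $a=\omega\Theta/2$ and $\lambda=\omega/(2v)$. By (T2), each of the events

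$$W>\omega(\Theta+G)/2,\qquad -W>\omega(\Theta+G)/2$$

has probability at most $4\omega$.

When the expert writes alone, $T(Y)=W$ and $G=F$. So $\mathbb E_QR\ge Q(F\ge\Theta)-4\omega\to1$.

For a general rejector, (T1) shows that an erasure raises $T$ by at most $b$ plus the number of erased tokens. The expert rewrites all of those tokens. Therefore

$$T(Y)\le W-(G-G_e)+bM+N.$$

Every token of $Y$ was generated from its final prefix, so $G\ge F(Y)$. If $R(Y)=1$ and $W\le\omega(\Theta+G)/2$, then $G\ge\Theta$, $T(Y)\ge-\omega G$ and $W\le\omega G$. It follows that

$$bM+N+G_e\ge(1-2\omega)\Theta.$$

By (T3), $\mathbb EG_e\le\varepsilon(bm+B)$. Markov's inequality proves the main claim. Without erasures, the term $bM+N$ is absent and $\mathbb EG_e\le B\max_s\mu(s)$. ∎

### B.3 Proof of Theorem 4.2

*Upper bound.* The case $\theta=0$ is trivial. Otherwise fix $0<t<t'<\theta$ and put $\eta=B/(t'L)\to0$. By Theorem 3.1 and $LD\ll B^2$, the lossless rejector $r_{\alpha^*,\eta}$ has

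$$\mathbb EM\le(1+o(1))\,t'LD/B,\qquad \mathbb EN\le(1+o(1))\,B/t'.$$

Run it with probability $\min\{t,1\}$, and otherwise use the predictor alone. This meets the budget for large $L$, with shortfall at most $(1-t)_+$. It is lossless if $t\ge1$. Now let $t\uparrow\theta$.

*Lower bound.* A constant metric handles $\theta\ge1$. The case $\theta=0$ follows from the others because $\Delta$ is nonincreasing in $m$. So assume $0<\theta<1$ and put $b=B/m$. The hypotheses give $b\to\infty$ and $bD/L\to0$.

Let $k$ be the largest integer with $k^4+k^3\le b$. Define $n$, $\omega_0$, $A$ and $\delta$ by

$$n=k^2,\qquad \omega_0=\Big(\frac{k^4}L\Big)^{1/3},\qquad A=\Big\lfloor\frac{2(1-\omega_0)L}{k+2}\Big\rfloor,\qquad \frac\delta{1-\delta}=\sqrt{\frac DL}.$$

Then $n\sim\sqrt b$, $\omega_0\to0$, $A\sim2L/k$ and $n\delta\to0$.

*The pair.* The vocabulary is $\{k,-1,0\}$. Each position is *active* or *forced*, and the first is active. At a forced position both models write $0$. At an active position the token $\xi\in\{k,-1\}$ has law

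$$q(k)=\frac1{k+1},\qquad q(-1)=\frac k{k+1},\qquad p(\xi)=(1+\delta\xi)\,q(\xi).$$

Thus $\mathbb E_q\xi=0$, $\mathbb E_q\xi^2=k$ and $\mathbb E_p\xi=k\delta$.

The text determines a counter $X\in\{0,\dots,n\}$, initially $0$. An active token moves it to $X'$, the value $X+\xi$ clipped to $[0,n]$. Let $O=(X+\xi-n)_+\le k$ be the overflow. The next $nO$ positions are forced, and the one after them is active. After $A$ active tokens, all remaining positions are forced. The text is cut off at length $L$.

At an active position $\sigma=\delta$, and Taylor's theorem gives $\mathrm{KL}(q\|p)\le k\delta^2/(2(1-\delta)^2)$. By (1), both the deferral divergence and $\mathrm{KL}(Q\|P)$ are at most

$$A\cdot\frac{(k+2)\delta^2}{2(1-\delta)^2}\le D.$$

We apply Lemma B.1 with $T(s)$ equal to $-n$ times the sum of the tokens in $s$.

*(T1).* Over any segment of length $\ell$, we have $\sum\xi\le n+\sum O$. The forced tokens caused by each active token of the segment, except possibly the last, lie inside the segment. Hence

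$$n\sum O\le\ell+nk.\tag{5}$$

So $T$ falls by at most $n^2+nk+\ell\le b+\ell$.

*(T2).* Take $\mu=nk\delta$ at active positions and $\mu=0$ elsewhere. At an active position both variances are at most $n^2(1+k\delta)k\le2n^2k$. So we may take $v=2n/\delta$.

*(T3).* With $U=(-X-\xi)_+\in\{0,1\}$, we have the identity

$$X'^2=(X+\xi)^2-(2n+O)O-U^2.\tag{6}$$

Under $q$ it implies $k-1\le\mathbb E[X'^2-X^2+(2n+k)O]$. Suppose an expert span of length $\ell$ contains $A'$ active tokens. Optional stopping and (5) give

$$(k-1)\,\mathbb EA'\le n^2+(2n+k)\Big(\frac{\mathbb E\ell}n+k\Big)=(n+k)^2+\frac{2n+k}n\,\mathbb E\ell.$$

Multiplying by $nk\delta/(k-1)\le2n\delta$ proves (T3) with $\varepsilon=6n\delta$.

*(T4).* Put $\Theta=nk\delta A$. Then $\Theta\sim2\sqrt{bLD}$, $v/\Theta\sim1/D\to0$ and $\varepsilon\to0$. We have $F\ge\Theta$ whenever all $A$ active tokens fit within length $L$.

To bound the chance that they do not, run the expert without the cutoff and sum (6). This gives

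$$2n\sum O\le Ak+S,\qquad S=\sum(2X\xi+\xi^2-k).$$

Here $S$ is a sum of $A$ martingale differences, each with variance at most $(2n+k)^2k\le9k^5$. The length needed is at most

$$A+n\sum O\le(1-\omega_0)L+S/2.$$

By Chebyshev's inequality, it exceeds $L$ with probability at most $9k^5A/(4\omega_0^2L^2)\le9\omega_0/2\to0$.

Lemma B.1 now gives a metric on which the expert scores $1-o(1)$, while every rejector within the budget scores at most

$$o(1)+(1+o(1))\frac{2B}{2\sqrt{bLD}}=\theta+o(1).\qquad∎$$

### B.4 Proof of Theorem 4.3

Both bounds use a fact about walks confined to an interval.

**Lemma B.2.** *Let $x_0,\dots,x_L\in[0,1]$ be adapted, with $x_j=x_{j-1}+\zeta_j+\pi_j$. Suppose the $\zeta_j$ are martingale differences with $|\zeta_j|\le r$ and conditional variances $(1+o(1))\nu$, uniformly, where $r\to0$ and $L\nu\to\infty$. Suppose $\mathbb E\sum|\pi_j|=O(L\nu)$. Suppose also that, apart from an expected $o(L\nu)$ exceptional steps, $\pi_j\ne0$ only if $x_j$ and $x_{j-1}+\zeta_j$ lie within $2r$ of the same endpoint. Then $L^{-1}\sum_jx_{j-1}\to1/2$ in probability and in mean.*

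*Proof.* Let $\varphi(x)=x^3/6-x^2/4$. Its derivative $x(x-1)/2$ is $O(r)$ within $2r$ of either endpoint. Hence

$$\mathbb E\sum_j|\varphi(x_j)-\varphi(x_{j-1}+\zeta_j)|=o(L\nu).$$

Next,

$$\varphi(x+\zeta)-\varphi(x)=\varphi'(x)\zeta+\tfrac12(x-\tfrac12)\zeta^2+\tfrac16\zeta^3.$$

This has conditional mean $\frac\nu2(x-\frac12)+o(\nu)$ and conditional second moment $O(\nu)$. Since $\varphi$ is bounded, summing gives

$$\frac\nu2\,\mathbb E\Big|\sum_j\big(x_{j-1}-\tfrac12\big)\Big|\le O(1)+O(\sqrt{L\nu})+o(L\nu)=o(L\nu).\qquad∎$$

Let $\tau^2=\max_s\mathbb E_q(p/q-1)^2$. Since $\delta\to0$, homogeneity and Taylor's theorem give $\tau^2\sim2K/L$. They also show that $\mathbb E_q(p/q-1)^2$ and $\mathbb E_p(q/p-1)^2$ are uniformly $(1+o(1))\tau^2$. Note that $\tau\le\delta$.

*Upper bound.* Take $\delta\ll\eta\ll1$ and the Bayes score. By (4), $\mathbb EM\le(1+o(1))K/\eta$, which is $o(\eta L)$.

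In the actual run, apply Lemma B.2 for $j<L$ with

$$x_j=\frac{1-z_j}\eta,\qquad \zeta_j=\frac{u_j-w_j}\eta,\qquad r=\frac{2\delta}\eta,\qquad \nu=\frac{\tau^2}{\eta^2},$$

where $z_j$ is taken after any reset. Then $L\nu\sim2K/\eta^2\to\infty$. We check the conditions on $\pi_j$.

- An upward correction occurs only if $z_{j-1}>c\ge1-\delta$, that is, if $x_{j-1}<r/2$.
- A downward correction occurs only if $w_j<1-\eta$. It either clips $x_j$ to $1$ or resets it to $0$. We treat the resets as exceptional. Their expected number is at most $\mathbb EM=o(L\nu)$.
- If $w_j<1-\eta$, the reset probability is $f=(1-\eta-w_j)/(1-\eta)$. The expected downward correction is then $(1-\eta)f/\eta+f=f/\eta$.

So the downward corrections total at most $\mathbb EM/\eta=O(L\nu)$ in expectation. The upward ones exceed this by at most $1$, since $x_j\in[0,1]$.

Lemma B.2 and the identity in (2) give $\mathbb EN=(1+o(1))\eta L/2$. For $0<t<t'<\theta$, choose $\eta=2B/(t'L)$ and mix with the predictor exactly as in Appendix B.3. This proves the upper bound.

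*Lower bound.* Take any $n$ with $\delta\ll n\tau\ll1$, and put $b=n^2$ and $\rho=\delta/\tau=o(n)$. For the next token $a$, let

$$\xi=\frac1\tau\Big(\frac{p(a)}{q(a)}-1\Big).$$

Then $|\xi|\le\rho$, $\mathbb E_q\xi=0$ and $1-o(1)\le\mathbb E_q\xi^2\le1$.

Let $Z$ start at $0$ and move to $Z'$, the value $Z-\xi$ clipped to $[0,n]$. Define $T$ by the increments $Z'^2-\mathbb E_qZ'^2$.

*(T1).* Clipping does not increase absolute value, so $\mathbb E_qZ'^2\le Z^2+1$. Each step therefore lowers $T$ by at most $Z^2-Z'^2+1$. Telescoping gives (T1).

*(T2) and (T3).* Since $p=(1+\tau\xi)q$, the mean increment under $p$ is $-\mu$, where $\mu=-\tau\,\mathrm{Cov}_q(\xi,Z'^2)$. The map $\xi\mapsto Z'^2$ is nonincreasing and $2n$-Lipschitz. Writing variances and covariances with two independent copies of $\xi$ gives

$$0\le\mu\le2n\tau,\qquad \mathrm{Var}_q(Z'^2)\le\frac{2n}\tau\,\mu.$$

Because $p\le2q$, (T2) holds with $v=4n/\tau$. Condition (T3) holds with $\varepsilon=2n\tau$.

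*(T4).* Under $Q$, apply Lemma B.2 with $x=Z/n$, $\zeta=-\xi/n$, $r=\rho/n$ and $\nu=n^{-2}$. Here $L\nu=L\tau^2/(n\tau)^2\to\infty$. Clipping lowers $(x-\frac12)^2$ by at least $|\pi|$, so $\mathbb E\sum|\pi_j|\le\frac14+L\nu$. There are no exceptional steps. The lemma shows that $\sum_jZ_{j-1}/(nL)\to1/2$ in probability.

We also have $0\le(Z-\xi)^2-Z'^2\le3n^2|\pi|$. Hence

$$\mu\ge\tau\big(2Z\,\mathbb E_q\xi^2-\rho-3\rho n^2\,\mathbb E_q|\pi|\big).$$

Summed over positions, the last two terms have expected size $O(\tau\rho L)=o(\tau nL)$. So there is a $\Theta\sim\tau nL\sim\sqrt{2bLK}$ with $Q(F\ge\Theta)\to1$. Moreover $v/\Theta\sim2/K\to0$ and $\varepsilon\to0$.

As in Appendix B.3, it suffices to treat $0<\theta<1$. Choose $b=B/m$. Then $n\tau\sim2B/(\theta L)$, so this choice is admissible. Lemma B.1 bounds the score of every rejector within the budget by

$$o(1)+(1+o(1))\frac{2B}{\sqrt{2bLK}}=\theta+o(1).$$

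For rejectors that never erase, choose $n\tau=B/L$. The last part of Lemma B.1 bounds their score by $o(1)+(2+o(1))B/L\to0$, whatever the value of $m$. In both cases the expert's score tends to $1$. ∎
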